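# Sharp Thresholds for Lasso-Type Estimation of Sparse Directed Acyclic Graphs with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian directed acyclic graph (DAG) with a known ordering can be estimated by one penalized regression per node. Shojaie and Michailidis (2009) state that the adaptive lasso then recovers a sparse graph with no condition on the design beyond a lower bound on the conditional variances. We determine how far this holds. Suppose that each node has at most $d$ parents, which explain at most a fraction $r^2$ of its variance. The adaptive lasso has an explicit threshold $r_d^2\sim(2\log 2-1)/d$. Below it, the graph is recovered whenever $\log p=o(n)$, however large its hubs. Above it, the method can fail for all tuning parameters at once, on a graph that satisfies their assumptions. Rescaling the variables moves the threshold to exactly $r^2=1/d$. Below $1/d$, a computable rescaling succeeds with $\exp\{O(\sqrt{\log p})\}$ observations, and this rate is optimal when $r^2>1/(2d-1)$. Above $1/d$, every rescaled lasso needs polynomially many observations in $p$. The second threshold comes from a transition in the worst-case $k$-sparse eigenvalue, which drops from order $1/k$ to exponentially small.

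## 1 Introduction

Directed acyclic graphs describe how the components of a system act on one another. In regulatory networks a node usually has few parents, but a hub may have very many children. If the variables are ordered, the graph can be learned by regressing each variable on its predecessors. The design of each regression is then itself generated by a sparse DAG, and one may hope that this replaces the usual assumptions of high dimensional regression.

Shojaie and Michailidis (2009), henceforth SM, pursued this idea for the lasso and for the adaptive lasso of Zou (2006). Their lasso result uses the neighborhood stability condition of Meinshausen and Bühlmann (2006). Their Theorem 4.3 asserts that the adaptive lasso needs only sparsity, detectable edges and the bound $\operatorname{var}(X_i\mid X_1,\dots,X_{i-1})\ge\nu$. (We use the numbering of their arXiv version.) The proof invokes a result of Lam and Fan (2009), which requires uniformly bounded eigenvalues. However, Remark 2.2 of SM bounds the eigenvalues only for each fixed graph, and hubs destroy uniformity.

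Later analyses control the conditioning by assumption. Van de Geer et al. (2011) study the adaptive lasso under restricted eigenvalue conditions, and Gao et al. (2022) obtain optimal rates for DAGs with bounded eigenvalues. For equal noise variances and an unknown ordering, Daskalakis et al. (2025) replace the condition number by $1+\max_j\sum_iA_{ij}^2$, where $A$ is the matrix of edge weights. The sample size of their lasso grows with the cube of this quantity, which can be of order $p$ when there is a hub. In general regression, Kelner et al. (2024) show how to find a good rescaling of the columns, provided that one exists. Kelner et al. (2021) give ill-conditioned designs that defeat every preconditioned lasso when the sparsity grows with $p$. These results do not say whether a bound on the conditional variances suffices for any form of the lasso.

In this paper we show that the answer depends on the value of $\nu$, and we locate two sharp thresholds. The first decides whether the estimator of SM is consistent. The second decides whether any rescaling of the variables can make the lasso consistent for all polynomial growth rates of $p$. Exhaustive search succeeds on both sides of both thresholds, so the limits we find belong to the penalty. All proofs are collected in the Appendix.

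## 2 Conditioning of Directed Acyclic Graphs

### 2.1 The Model

Let
$$X_i=\sum_{j<i}A_{ij}X_j+Z_i,\qquad i=1,\dots,p,$$
where the $Z_i\sim N(0,\sigma_i^2)$ are independent and $\operatorname{var}(X_i)=1$. Write $\Sigma$ for the covariance matrix, $A_i$ for the $i$th row of $A$, and $pa_i$ for its support. Fix $d\ge2$, $0<r<1$ and $\beta>0$, and put $\nu=1-r^2$. The class $\mathcal D(d,r,\beta)$ consists of the models in which, for every $i$,

- **(B-1)** $|pa_i|\le d$;
- **(B-2)** $\sigma_i^2\ge\nu$, so that the parents explain at most a fraction $r^2$ of the variance;
- **(B-3)** $|A_{ij}|\ge\beta$ for $j\in pa_i$.

Condition (B-2) is assumption (A-1) of SM. The number of children is unrestricted. We write $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$, and $\theta_S$ for the restriction of $\theta$ to a set $S$. Unspecified constants may depend on the fixed parameters, but not on $n$ or $p$.

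### 2.2 Size of the Edge Weights

Define
$$\mu_1=r,\qquad \mu_{k+1}^2=\mu_k^2+\frac{r^2}{1-r^2}(1+\mu_k)^2,\qquad \mu=\mu_d. \tag{2.1}$$
As $r$ runs through $(0,1)$, $\mu$ increases continuously from $0$ to $\infty$. Let $r_d$ be the value at which $\mu=1$.

**Lemma 2.1.** *Under (B-1) and (B-2), $\|A_i\|_1\le\mu$ for all $i$, and equality is attained by a model on $d+1$ nodes. Moreover $r_2^2=1/4$, and $dr_d^2\to2\log2-1\approx0.386$ as $d\to\infty$.*

### 2.3 Eigenvalues of Subnetworks

The next theorem gives a uniform replacement for Remark 2.2 of SM.

**Theorem 2.2 (Sparse Eigenvalues).**

*(i) Let $dr^2<1$ and $K_0=(1+\mu)/\{\sqrt\nu\,(1-r\sqrt d)\}$. Under (B-1) and (B-2), every $\theta$ with at most $k$ nonzero entries satisfies*
$$\|\theta\|_1\le K_0\sqrt k\,\|\theta\|_\Sigma. \tag{2.2}$$
*In particular, every $k\times k$ principal submatrix of $\Sigma$ has smallest eigenvalue at least $1/(K_0^2k)$. Further, with $K=\sqrt2K_0$, every $\theta\in\mathbb R^p$ and every set $R$ satisfy*
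$$\|\theta_R\|_1\le K\big(\sqrt{|R|}\,\|\theta\|_\Sigma+\|\theta_{R^c}\|_1\big). \tag{2.3}$$

*(ii) Let $dr^2>1$. There are $\beta,c>0$ such that, for all large $k$, some model in $\mathcal D(d,r,\beta)$ has a $k\times k$ principal submatrix with an eigenvalue below $e^{-ck}$.*

The order $1/k$ in (i) is attained by a hub with $k-1$ children. The condition $dr^2<1$ has the form of the bound of Evans and Schulman (1999) for noisy circuits. The proof of (i) adapts the induction used for such bounds by Polyanskiy and Wu (2017), in which the last node is replaced by its parents. Part (ii) uses a linear form of the signal restoration of von Neumann (1956).

**Remark 2.3.** For any $r<1$, a $k\times k$ principal submatrix has determinant at least $\nu^k$, so its eigenvalues are at least $(\nu/k)^k$. In a regression of $X_i$ on at most $d$ predecessors, omitting a parent therefore raises the residual variance by at least $\beta^2\{\nu/(2d)\}^{2d}$. These residual variances can be estimated uniformly at rate $(\log p/n)^{1/2}$. Exhaustive search thus recovers the graph on all of $\mathcal D(d,r,\beta)$ when $\log p=o(n)$.

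## 3 Penalized Estimators

### 3.1 Problem Formulation

Let $\mathcal X$ be the matrix of $n$ independent observations, with columns $\mathcal X_j$. Put $\|v\|_n=n^{-1/2}\|v\|_2$, $\|\theta\|_w=\sum_jw_j|\theta_j|$ and $\eta_n=(\log p/n)^{1/2}$. Row $i$ is estimated by minimizing
$$\tfrac12\|\mathcal X_i-\mathcal X\theta\|_n^2+\lambda\|\theta\|_w \tag{3.1}$$
over vectors supported on $\{1,\dots,i-1\}$.

The *lasso* has $w_j=1$. A *rescaled lasso* uses any one vector $w\in(0,\infty)^p$ for all rows, which amounts to changing the units of the variables. Given a first-stage estimate $\tilde A$, computed with penalty $\lambda^0$, the *adaptive step* solves (3.1) with
$$w_j=1\vee|\tilde A_{ij}|^{-\gamma},\qquad\gamma>0, \tag{3.2}$$
and returns $\hat A$. An infinite weight forces a zero. The adaptive lasso of SM is the lasso followed by this step.

For a solution $\hat\theta$ of (3.1), the *dual vector* is $\psi=(\mathcal X_i-\mathcal X\hat\theta)/(n\lambda)$. Optimality is equivalent to
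$$|\mathcal X_j^T\psi|\le w_j\quad(j<i),\qquad \mathcal X_j^T\psi=w_j\operatorname{sign}(\hat\theta_j)\quad(\hat\theta_j\ne0). \tag{3.3}$$
The dual vector is the same for all solutions. It is the projection of $\mathcal X_i/(n\lambda)$ onto the polyhedron defined by the inequalities in (3.3).

### 3.2 Rescaling Algorithm

The following procedure is a variant of the smart scaling algorithm of Kelner et al. (2024). What is new here is the proof that a good rescaling exists whenever $dr^2<1$.

**Algorithm 1.**

1. Set $w=(1,\dots,1)$ and $\Gamma=\exp(\sqrt{\log p})$.
2. While some $j$ has $w_j>2\Phi_j(w)$, halve that $w_j$. Here
$$\Phi_j(w)=\min\{\Gamma\|\mathcal X\theta\|_n+\|\theta\|_w/(8d):\ \theta\in\mathbb R^p,\ \theta_j=1\}.$$
3. Compute the rescaled lasso $\tilde A$ with $\lambda^0=36\eta_n/\min_jw_j$.
4. Apply the adaptive step to obtain $\hat A$.

Each evaluation of $\Phi_j$ is a convex program.

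## 4 Asymptotic Properties

### 4.1 Assumptions

The parameters $d,r,\beta,\gamma$ are fixed, while $n,p\to\infty$ with $\log p=o(n)$. In the positive results, the adaptive step uses any $\lambda$ with $\eta_n\le\lambda\to0$. For polynomial $p$ this includes the choice $\lambda\asymp n^{-(1-\zeta)/2}$, $0<\zeta<1$, made by SM. We say that $\hat A$ *recovers the graph* if $\operatorname{pr}\{\operatorname{sign}(\hat A)=\operatorname{sign}(A)\}\to1$ uniformly over the models considered.

Besides (A-1), Theorem 4.3 of SM makes two assumptions. For bounded in-degree they read as follows, with $s$ the number of edges.

- **(A-0′)** $p$ is at most polynomial in $n$, and $s\log n=o(n)$.
- **(A-2)** For some $\delta,\xi>0$, the partial correlation across each edge, given all other variables, is at least $\delta n^{-(1-\xi)/2}$ in absolute value.

### 4.2 The Threshold for the Adaptive Lasso

**Theorem 4.1 (Adaptive Lasso).** *In (i) and (ii), let $\lambda^0=C_0\eta_n$ for a sufficiently large constant $C_0$.*

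*(i) If $r<r_d$, the adaptive lasso recovers the graph on $\mathcal D(d,r,\beta)$.*

*(ii) For any $r<1$, it recovers the graph on the models in $\mathcal D(d,r,\beta)$ with out-degrees at most $D$, provided that $D=o\{(n/\log p)^{1/2}\}$.*

*(iii) If $r>r_d$, there are $\beta>0$ and models in $\mathcal D(d,r,\beta)$ with $p=n^2$ and $s=O\{(n/\log n)^{1/2}\}$ that satisfy (A-0′) and (A-2) and have the following property. With probability tending to one, for all $\lambda^0>0$ simultaneously, every lasso solution is zero on all $d$ parents of the last node. The adaptive lasso then misses these edges for all $\lambda^0,\lambda,\gamma$, however often the reweighting is repeated.*

Part (iii) is a counterexample to Theorem 4.3 of SM. It also holds when the variables are scaled to unit sample variance or to unit noise variance. For fixed $d$ and $\beta$, parts (i) and (ii) give two sharp repairs. Below $r_d$, no restriction on $s$ is needed. Above $r_d$, the correct restriction is $s=o\{(n/\log p)^{1/2}\}$.

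**Remark 4.2.** The adaptive step does give a real gain over the lasso. All correlations are at most $r$ in absolute value, so neighborhood stability holds if $r<1/(2d-1)$ (Zhao and Yu, 2006). It can fail if $r>1/(d-1)$. Indeed, let the $d$ parents of a node share one parent, with weight $r$. The coefficients of that node on them sum to $dr/\{1+(d-1)r^2\}>1$. The admissible range of $r^2$ is therefore of order $d^{-2}$ for neighborhood stability, and of order $d^{-1}$ for the adaptive lasso.

### 4.3 The Threshold for Rescaled Estimators

**Theorem 4.3 (Consistency after Rescaling).** *Let $dr^2<1$. There is a constant $C$ such that the following holds on $\mathcal D(d,r,\beta)$ when $n\ge\exp(C\sqrt{\log p})$. With probability tending to one, Algorithm 1 stops after $O(p\sqrt{\log p})$ halvings. Moreover, $\max_i\|\tilde A_i-A_i\|_1\to0$ in probability, and $\hat A$ recovers the graph.*

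For the converse, say that a sample *defeats all rescalings* if, for every $w\in(0,\infty)^p$ and every choice of a positive penalty for each row, every rescaled lasso solution estimates some true edge as zero or with the wrong sign. In that case $\max_{i,j}|\tilde A_{ij}-A_{ij}|\ge\beta$, even if the rescaling and the penalties are chosen with knowledge of the data and of $A$.

**Theorem 4.4 (Lower Bounds for All Rescalings).** *In each case below there are constants $\beta,a>0$ and a sequence of models in $\mathcal D(d,r,\beta)$ for which the sample defeats all rescalings with probability tending to one:*

*(i) $r^2>1/(2d-1)$, with $p\le\exp(a\log^2n)$;*

*(ii) $r^2>1/d$, with $p\le n^a$.*

SM allow $p$ to be any power of $n$. In that setting, and apart from the boundary case, a rescaled lasso can be made uniformly consistent for every $\beta$ if and only if $dr^2<1$. The table gives the worst-case sample size for a consistent first stage.

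| Range | Standardized lasso | Best rescaling |
|---|---|---|
| $r^2<r_d^2$ | $n\gg\log p$ suffices | $n\gg\log p$ suffices |
| $r_d^2<r^2\le1/(2d-1)$ | more than $p^{1/2}$ | at most $\exp\{O(\sqrt{\log p})\}$ |
| $1/(2d-1)<r^2<1/d$ | more than $p^{1/2}$ | $\exp\{\Theta(\sqrt{\log p})\}$ |
| $r^2>1/d$ | more than $p^{1/2}$ | at least a power of $p$ |

## 5 Conclusion

The structure of a sparse DAG can replace eigenvalue assumptions, but only while the parents explain a fraction of order $1/d$ of each variance. The exact limit is $r_d^2$ for the adaptive lasso and $1/d$ for the best rescaled lasso.

We have not settled the boundary cases $r=r_d$ and $dr^2=1$, or the best rate after rescaling in the second row of the table. Theorem 4.4 concerns the first stage. It does not cover weights tailored to the response of each row, since weights that already encode the parents trivially succeed.

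## Appendix: Technical Proofs

### A.1 Proofs of Lemma 2.1 and Theorem 2.2(i)

Fix $f\in[-1,1]^p$ and let $T=f^T\Sigma^{-1}X$, so that $\operatorname{cov}(T,X_j)=f_j$. For a set $P$, put $T_P=E(T\mid X_P)$ and $I(P)=\operatorname{var}(T_P)$. For $k\notin P$,
$$I(P\cup\{k\})-I(P)=\frac{\operatorname{cov}\{T,X_k-E(X_k\mid X_P)\}^2}{\operatorname{var}(X_k\mid X_P)}. \tag{A.1}$$
If $\theta$ has support $P$ and $f=\operatorname{sign}(\theta)$, then
$$\|\theta\|_1=\operatorname{cov}(T_P,\theta^TX)\le I(P)^{1/2}\|\theta\|_\Sigma. \tag{A.2}$$

**Proof of Lemma 2.1.** Let $k>\max P$. The covariance in (A.1) equals $f_k-\operatorname{cov}\{T_P,(AX)_k\}$, which is at most $1+rI(P)^{1/2}$ in absolute value. The denominator is at least $\nu$. Since $I(\{j\})\le1$, induction gives $r^2I(P)\le\mu_{|P|}^2$. Now apply (A.2) to $\theta=A_i$, for which $\|\theta\|_\Sigma\le r$.

For equality, start from a single source $X_1$. Suppose that $X_1,\dots,X_k$ have covariance $\Sigma_k$, and that $u_k=\Sigma_k^{-1}\mathbf 1$ has positive entries with sum $\mu_k^2/r^2$. Put $a_k=r^2u_k/\mu_k$ and $W_k=a_k^T(X_1,\dots,X_k)^T$. Then
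$$\|a_k\|_1=\mu_k,\qquad\operatorname{var}(W_k)=r^2,\qquad\operatorname{cov}(X_j,W_k)=r^2/\mu_k\quad(j\le k). \tag{A.3}$$
Set $X_{k+1}=-W_k+Z_{k+1}$ with $\sigma_{k+1}^2=\nu$. Block inversion gives $u_{k+1}=(u_k,0)+(a_k,1)(1+\mu_k)/\nu$. This vector is positive with sum $\mu_{k+1}^2/r^2$, so the construction continues. Row $d+1$ has $\ell_1$ norm $\mu$.

For $d=2$ we have $\mu^2=2r^2/(1-r)$, so $r_2=1/2$. For general $d$, take $r=r_d$ and $h=r^2/\nu$. By (2.1), $(d-1)h\le1$ and $\mu_{k+1}^2-\mu_k^2=h(1+\mu_k)^2\le4h$ for $k<d$. Let $F(x)=\int_0^x(1+\sqrt u)^{-2}du$. Then $F(\mu_{k+1}^2)-F(\mu_k^2)=h\{1+o(1)\}$ as $d\to\infty$, uniformly in $k<d$. Summing gives $(d-1)h\to F(1)=2\log2-1$. ∎

**Proof of Theorem 2.2(i).** Put $\rho=r\sqrt d<1$. We show that $I(P)\le K_0^2|P|$, by induction on the *largest element* of $P$. The empty set is trivial.

Let $k$ exceed every element of $P$. Put $Q=P\cup pa_k$, and define
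$$\Delta=I(Q)-I(P),\qquad U=(AX)_k-E\{(AX)_k\mid X_P\},\qquad v=\operatorname{var}(U)\le r^2.$$
The variable $U$ lies in the span of $X_Q$ and is orthogonal to $X_P$. Hence
$$|\operatorname{cov}(T,U)|=|\operatorname{cov}(T_Q-T_P,U)|\le\sqrt{v\Delta}.$$
Also $|\operatorname{cov}(T,Z_k)|=|f_k-(Af)_k|\le1+\mu$, by Lemma 2.1. The residual in (A.1) is $U+Z_k$. Its variance is at least $v+\nu$, and $v/(v+\nu)\le r^2$. Using $(x+y)^2\le x^2/(1-\rho)+y^2/\rho$, we obtain
$$I(P\cup\{k\})-I(P)\le\Big(\frac{1+\mu}{\sqrt\nu}+r\sqrt\Delta\Big)^2\le(1-\rho)K_0^2+\frac\rho d\,\Delta.$$
Both $P$ and $Q$ lie below $k$, and $|Q|\le|P|+d$. The induction hypothesis now gives
$$I(P\cup\{k\})\le(1-\rho)K_0^2+\Big(1-\frac\rho d\Big)I(P)+\frac\rho dI(Q)\le K_0^2(|P|+1).$$
Together with (A.2), this proves (2.2).

For (2.3) we use Maurey's sampling argument (Pisier, 1981). Let $N=|R|$ and $b=\|\theta_{R^c}\|_1$. We may assume that both are positive. Draw $J\in R^c$ with probability $|\theta_J|/b$, and average $N$ independent copies of $b\operatorname{sign}(\theta_J)e_J$. The average $\theta'$ has mean $\theta_{R^c}$. Since the variances are one, $E\|\theta'-\theta_{R^c}\|_\Sigma^2\le b^2/N$. Choose a realization that meets this bound. Applying (2.2) to $\theta_R+\theta'$ gives
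$$\|\theta_R\|_1\le K_0\sqrt{2N}\,\big(\|\theta\|_\Sigma+b/\sqrt N\big).\qquad∎$$

### A.2 Proofs of the Consistency Results

Let $\mathcal Z_i$ be the sample vector of $Z_i$, and let $\hat\Sigma=n^{-1}\mathcal X^T\mathcal X$. With probability tending to one,
$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\eta_n,\qquad\max_{j<i}|n^{-1}\mathcal X_j^T\mathcal Z_i|\le6\eta_n, \tag{A.4}$$
$$\|\theta\|_\Sigma\le4\|\mathcal X\theta\|_n+36\eta_n\|\theta\|_1\quad\text{for all }\theta. \tag{A.5}$$
The bounds (A.4) follow from Gaussian tail bounds and a union bound. Inequality (A.5) is Theorem 1 of Raskutti et al. (2010). It holds for any Gaussian design with unit variances, with probability at least $1-c'e^{-cn}$ for universal $c,c'>0$. We work on these events. The next two lemmas follow standard lines.

**Lemma A.1.** *Let $\tau=\min_jw_j$ and $0\le\kappa<1$. Suppose that*
$$\|\theta_S\|_w\le\kappa\|\theta_{S^c}\|_w+G\|\mathcal X\theta\|_n\quad\text{for all }\theta\text{ and all }|S|\le d. \tag{A.6}$$
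*If $\lambda^0\ge24\eta_n/\{(1-\kappa)\tau\}$, every rescaled lasso solution satisfies $\max_i\|\tilde A_i-A_i\|_1\le8\lambda^0G^2/\{(1-\kappa)\tau\}$.*

**Proof.** Let $\delta=\tilde A_i-A_i$ and $S=pa_i$. Put $x=\|\delta_S\|_w$, $y=\|\delta_{S^c}\|_w$ and $z=\|\mathcal X\delta\|_n$. Comparing objective values and using (A.4),
$$z^2/2\le\lambda^0\{(1-\kappa)(x+y)/4+x-y\}.$$
From $x\le\kappa y+Gz$ we get $x-y\le2Gz-(1-\kappa)(x+y)/2$. Hence
$$\lambda^0(1-\kappa)(x+y)/4\le2\lambda^0Gz-z^2/2\le2(\lambda^0G)^2.$$
Finally, $\|\delta\|_1\le(x+y)/\tau$. ∎

**Lemma A.2.** *If $\max_{i,j}|\tilde A_{ij}-A_{ij}|\to0$ in probability, the adaptive step recovers the graph.*

**Proof.** All bounds below are uniform in $i$. The weights (3.2) are bounded on $S=pa_i$ and tend to infinity off $S$. Let $\theta^\circ$ minimize (3.1) among vectors supported on $S$. By Remark 2.3 and (A.4), the eigenvalues of $\hat\Sigma_{SS}$ are bounded below. The optimality conditions on $S$ therefore give $\|\theta^\circ-A_i\|_1=O(\lambda)$, so $\theta^\circ$ has the correct signs.

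For $j<i$ outside $S$, we have $|n^{-1}\mathcal X_j^T(\mathcal X_i-\mathcal X\theta^\circ)|=O(\lambda)$, which is eventually smaller than $\lambda w_j$. By (3.3), $\theta^\circ$ solves the full problem and every solution vanishes off $S$. Strict convexity on $S$ gives uniqueness. ∎

**Proof of Theorem 4.1(i) and (ii).** In case (i), $\mu<1$. Given $\theta$ and $|S|\le d$, define $f$ recursively by $f_k=\operatorname{sign}(\theta_k)$ on $S$ and $f_k=(Af)_k$ off $S$. By Lemma 2.1, $|f_k|\le\mu$ off $S$, and
$$f^T\Sigma^{-1}f=\sum_{k\in S}\{f_k-(Af)_k\}^2/\sigma_k^2\le4d/\nu.$$
Applying the Cauchy–Schwarz inequality to $f^T\theta$ gives
$$\|\theta_S\|_1\le\mu\|\theta_{S^c}\|_1+2\sqrt{d/\nu}\,\|\theta\|_\Sigma.$$
By (A.5), condition (A.6) holds for large $n$ with $w_j=1$, $\kappa=(1+\mu)/2$ and $G=O(1)$.

In case (ii), the absolute row and column sums of $A$ are at most $\mu$ and $D\mu$. Its operator norm is thus at most $\mu\sqrt D$, and
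$$\|\theta_S\|_1\le\sqrt d\,\|\theta\|_2\le\sqrt{d/\nu}\,(1+\mu\sqrt D)\|\theta\|_\Sigma.$$
By (A.5), condition (A.6) holds with $\kappa=1/2$ and $G^2=O(1+D)$.

In both cases $G^2\eta_n\to0$, and Lemmas A.1 and A.2 apply. ∎

The next lemma turns (2.3) into a bound on most individual coordinates.

**Lemma A.3.** *Let $dr^2<1$ and $\Gamma>1$. In any set $R$, all but at most $|R|/\Gamma$ of the nodes $j$ satisfy*
$$|\theta_j|\le2K\big(\sqrt\Gamma\,\|\theta\|_\Sigma+\|\theta_{R^c}\|_1\big)\quad\text{for all }\theta. \tag{A.7}$$

**Proof.** Suppose that $N$ nodes fail. For each of them, choose a violating vector $\theta^j$ with $\theta^j_j=1$. Then $\|\theta^j\|_\Sigma\le1/(2K\sqrt\Gamma)$ and $\|\theta^j_{R^c}\|_1\le1/(2K)$. Let $\theta=\sum_j\epsilon_j\theta^j$, with independent uniform signs $\epsilon_j$. Then $E\|\theta\|_\Sigma^2\le N/(4K^2\Gamma)$, and (2.3) gives
$$N=E\sum_j\epsilon_j\theta_j\le E\|\theta_R\|_1\le\tfrac12\sqrt{N|R|/\Gamma}+\tfrac12N.$$
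Hence $N\le|R|/\Gamma$. ∎

**Proof of Theorem 4.3.** Let $R_0=\{1,\dots,p\}$, and let $R_{h+1}$ consist of the nodes of $R_h$ that fail (A.7) with $R=R_h$. Since $|R_h|\le p\Gamma^{-h}$, the set $R_h$ is empty for $h>\sqrt{\log p}$. Put $L=32dK$ and
$$w_j^*=L^{-h}\quad(j\in R_h\setminus R_{h+1}),\qquad\tau^*=L^{-\sqrt{\log p}}\le\min_jw_j^*.$$
Choose the constant $C$ in the theorem so that $\Gamma^2\eta_n/(\tau^*)^2\to0$.

If $j\in R_h\setminus R_{h+1}$, every node outside $R_h$ has weight at least $Lw_j^*$. By (A.7) and (A.5),
$$w_j^*|\theta_j|\le8K\sqrt\Gamma\,\|\mathcal X\theta\|_n+\Big(\frac{72K\sqrt\Gamma\,\eta_n}{\tau^*}+\frac1{16d}\Big)\|\theta\|_{w^*}.$$
Thus $w_j^*\le\Phi_j(w^*)$ for all $j$, once $n$ and $p$ are large.

Each $\Phi_j$ is nondecreasing in $w$. If $w\ge w^*$ and the algorithm halves $w_j$, then $w_j/2>\Phi_j(w)\ge\Phi_j(w^*)\ge w_j^*$. Hence $w\ge w^*$ throughout, and there are at most $p\log_2(1/\tau^*)$ halvings.

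At termination, $w_j|\theta_j|\le2\Gamma\|\mathcal X\theta\|_n+\|\theta\|_w/(4d)$ for all $j$ and $\theta$. Summing over $S$ gives (A.6) with $\kappa=1/3$ and $G=3d\Gamma$. By Lemma A.1, the first-stage error is $O\{\Gamma^2\eta_n/(\tau^*)^2\}=o(1)$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 4.1(iii)

We let many columns imitate a sparse signal, as in an example of Dalalyan et al. (2017). We then apply the witness method of Wainwright (2009), uniformly along the lasso path.

*The model.* Take $X_1,\dots,X_d$ and $W=W_d$ from the proof of Lemma 2.1. Here $\mu>1$. Fix $C_1$ with $1/\mu+4/C_1<1$, and let $m=\lceil C_1(n/\log n)^{1/2}\rceil$. Add nodes $Y_0,\dots,Y_m$, each equal to $W$ plus independent noise of variance $\nu$. Add isolated nodes until $p=n^2$, and place $Y_0$ last. The edge weights do not depend on $n$, and $s=O(m)$, so (B-1)–(B-3) and (A-0′) hold.

Let $\Omega=\Sigma^{-1}$. For $j,k\le d$ we have $\Omega_{jk}=(m+1)a_{d,j}a_{d,k}/\nu+O(1)$, where every $a_{d,j}$ is positive. For a node $l$ among the $Y$'s, $\Omega_{jl}=-a_{d,j}/\nu$ and $\Omega_{ll}=1/\nu$. The partial correlation across each edge is thus at least a constant times $m^{-1/2}$ in absolute value. So (A-2) holds with $\xi=1/2$.

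*The reduced problem.* Let $y$ be the last column. Let $\psi_\lambda$ be the dual vector of its lasso regression with columns $1,\dots,d$ removed. We may assume that all other columns have norm at most $2\sqrt n$.

For a fixed unit vector $u$, the probability that $|\mathcal X_j^Tu|\le\sqrt{\log n}$ for all isolated $j$ is at most $\exp(-n^{4/3}/2)$ for large $n$. The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^n$ points. So with probability tending to one, every unit vector $u$ has $|\mathcal X_j^Tu|\ge\sqrt{\log n}-2$ for some isolated $j$. By (3.3),
$$\sup_{\lambda>0}\|\psi_\lambda\|_2\le\delta_n:=2/\sqrt{\log n}. \tag{A.8}$$

Let $\lambda>\lambda'$ and $g=\psi_{\lambda'}-\psi_\lambda$. The projection property gives $(y/n-\lambda\psi_\lambda)^Tg\le0\le(y/n-\lambda'\psi_{\lambda'})^Tg$. Hence $\lambda'\|g\|_2^2\le(\lambda-\lambda')\psi_\lambda^Tg$. In particular $\psi_\lambda^Tg\ge0$, and so
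$$\|\psi_{\lambda'}-\psi_\lambda\|_2^2\le\|\psi_{\lambda'}\|_2^2-\|\psi_\lambda\|_2^2. \tag{A.9}$$

*The parents never enter.* Fix $j\le d$. By (A.3), $E(X_j\mid W)=W/\mu$. Therefore
$$X_j=\frac c\mu\sum_{l=0}^mY_l+N_j,\qquad c=\frac{r^2}{(m+1)r^2+\nu}\le\frac1m,$$
where $N_j$ has variance at most one and is independent of all nodes outside $\{1,\dots,d\}$.

Condition on the columns of those nodes, and let $\mathcal N_j$ be the sample vector of $N_j$. By (A.9), the increments of the Gaussian process $\mathcal N_j^T\psi_\lambda$ are dominated by those of a Brownian motion at the times $\|\psi_\lambda\|_2^2$. Also $\psi_\lambda\to0$ as $\lambda\to\infty$. The Sudakov–Fernique inequality and (A.8) give $E\sup_\lambda|\mathcal N_j^T\psi_\lambda|\le2\delta_n$.

The columns of $Y_1,\dots,Y_m$ obey (3.3), so
$$\sup_\lambda|\mathcal X_j^T\psi_\lambda|\le\frac1\mu+\frac{2\sqrt n\,\delta_n}m+o_p(1)\le\frac1\mu+\frac4{C_1}+o_p(1).$$
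With probability tending to one, this is below one for all $j\le d$. For every $\lambda$, the reduced solution then solves the full problem. The strict inequality in (3.3) forces every solution to vanish on $1,\dots,d$.

The two other normalizations correspond to $w_j=\|\mathcal X_j\|_n$ and $w_j=\sigma_j/\sqrt\nu$. In both, the weights are $1+o_p(1)$ on the $Y$'s, at least $1-o_p(1)$ on the parents, and bounded on the isolated nodes. The reduced problem still does not involve the parent columns. The same proof applies with larger constants in $\delta_n$ and $m$. ∎

### A.4 Proofs of Theorems 2.2(ii) and 4.4

In the constructions below, each new node receives independent noise that makes its variance one. The models have *design nodes* followed by *test nodes*. The design nodes include a set $F$ of at least $4n$ sources. A test node on a set $S$ of at most $d$ design nodes has coefficient $r/d$ on each member of $S$, so it satisfies (B-2). We write $\bar w(S)$ for the average weight on $S$. By adjusting the penalties, we may assume that $\bar w(F)=1$.

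**Lemma A.4.** *Suppose that $\log p=o(n)$, and that for some of the tested sets $S$ we fix a decomposition*
$$|S|^{-1}\sum_{j\in S}X_j=\sum_kc_kX_k+E_S,$$
*where $k$ runs over design nodes. With probability tending to one, the following holds for every $w$ with $\bar w(F)=1$ and every penalty. If a solution for the test node on $S$ is positive on all of $S$, then*
$$\max_{j\in S}w_j\le64n,\qquad\bar w(S)\le\sum_k|c_k|w_k+64n\operatorname{var}(E_S)^{1/2}, \tag{A.10}$$
*the second bound applying when a decomposition was fixed.*

**Proof.** With probability tending to one, all columns have norm at most $2\sqrt n$, and the sample vector of each $E_S$ has norm at most $2\sqrt n\operatorname{var}(E_S)^{1/2}$. The smallest singular value of an $|F|\times n$ standard Gaussian matrix is at least $\sqrt{|F|}-\sqrt n-t$, with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). We may therefore assume that it is at least $\sqrt{|F|}/4$ for the columns in $F$.

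By (3.3), the dual vector of any test node satisfies
$$\frac{|F|}{16}\|\psi\|_2^2\le\sum_{j\in F}(\mathcal X_j^T\psi)^2\le2\sqrt n\,\|\psi\|_2\sum_{j\in F}w_j.$$
Hence $\|\psi\|_2\le32\sqrt n$. If the solution is positive on $S$, then $w_j=\mathcal X_j^T\psi\le64n$ for $j\in S$. Taking the inner product of the sampled decomposition with $\psi$ gives the second bound. ∎

It remains to build models in which no $w$ satisfies all the inequalities (A.10).

**Proof of Theorem 4.4(i).** Let $M=d\varrho/\{1-(d-1)\varrho\}$. At $\varrho=1/(2d-1)$ we have $M=1$. So we can fix a slightly larger $\varrho<1/d$ with $M>1$ and $\varrho M\le r^2$. Consider $d+1$ standard normal variables with all correlations equal to $-\varrho$. In the regression of one of them on $k$ others, each coefficient is $-\varrho/\{1-(k-1)\varrho\}$, and the explained variance is at most $\varrho M$. For $k=d$ the coefficient is $-M/d$.

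Build a tree of depth $H$ as follows. Depths $1,\dots,d$ form a path, which carries $d$ of these variables. Each node at a depth $h$ with $d\le h<H$ has $n^4$ offspring. The *window* of a node at depth at least $d$ consists of that node and its $d-1$ nearest ancestors in the tree. In the DAG, each offspring of a node has that node's window as its parents, with coefficients $-M/d$. By induction every window has all correlations equal to $-\varrho$, so (B-1)–(B-3) hold.

Take $4n$ independent trees, let $F$ be their roots, and test every window. For a node with offspring, the mean over its window equals $-M^{-1}$ times the mean over its offspring, plus an error with standard deviation at most $n^{-2}$. Let $x_h$ be the average weight at depth $h$, so that $x_1=1$. Averaging (A.10) over the nodes at depth $h$ gives
$$\frac1d\sum_{l=0}^{d-1}x_{h-l}\le\frac{x_{h+1}}M+\frac{64}n\qquad(d\le h<H).$$
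Put $Q_h=\sum_{l=0}^{d-1}(d-l)x_{h-l}$. Then $Q_d\ge1$, and
$$Q_{h+1}-Q_h=dx_{h+1}-\sum_{l=0}^{d-1}x_{h-l}\ge\frac{M-1}dQ_h-\frac{64dM}n.$$
For large $n$ it follows that $Q_H\ge\{1+(M-1)/(2d)\}^{H-d}$. But (A.10) also gives $Q_H\le64d^2n$. This is a contradiction for $H=\lceil C\log n\rceil$ with $C$ large. The model has $\exp\{O(\log^2n)\}$ nodes. ∎

When $dr^2>1$, a sparse DAG can amplify a weak signal. This lets a later node read a combination of earlier nodes in which almost everything cancels.

**Lemma A.5.** *Let $dr^2>1$. There are $q\in(0,r^2)$ and $\beta,C>0$, depending only on $d$ and $r$, with the following property. Let $V=\sum_{l=1}^kc_lX_{j_l}$ have variance one, where $k\le L$ and $e^{-L}\le|c_l|\le e^L$. By appending at most $e^{CL}$ nodes that satisfy (B-1)–(B-3), one can create a node $\sqrt q\,V+\sqrt{1-q}\,N$. Here $N$ is standard normal and depends only on the new noise variables.*

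**Proof.** *Attenuation.* Let $0<|x|\le r$. A path of $\lfloor\log|x|/\log r\rfloor$ edges, with weights of equal modulus in $[r^2,r]$, turns any node $X$ into $xX$ plus new noise.

*Collection.* Put $g=r/2$ and $\alpha=rg^ke^{-L}$. By attenuation, create nodes $X_l'$ equal to $\alpha g^{-(k-l+1)}c_lX_{j_l}$ plus new noise. Put $U_0=0$, and let $U_l$ be $g(U_{l-1}+X_l')$ plus new noise. Each explained variance is at most $r^2$. The node $U_k$ equals $\alpha V$ plus new noise. This takes $O(L^2)$ nodes, and $\alpha\ge e^{-O(L)}$.

*Amplification.* Suppose that we can build a node equal to $\sqrt x\,V$ plus new noise. Build $d$ such nodes independently, and give them a common child with coefficients $r\{d+d(d-1)x\}^{-1/2}\ge r/d$. Its explained variance is $r^2$. It has the same form, with $x$ replaced by
$$\frac{dr^2x}{1+(d-1)x}.$$
Let $x_0=(r\sqrt d-1)/(d-1)\in(0,1)$. While $x<x_0$, each round multiplies $x$ by at least $r\sqrt d>1$, and the number of nodes by at most $d+1$. Starting from $x=\alpha^2$, we reach $x\ge x_0$ in $O(L)$ rounds. Finally put $q=r^2x_0$, and attenuate by $\sqrt{q/x}\le r$. ∎

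Fix $\kappa\in(1/(r\sqrt d),1)$. Choose an integer $B$ so large that $\omega=(qB)^{-1/2}$ satisfies $\omega<\kappa$ and
$$\frac1{\kappa r\sqrt d}+\frac{\omega}{\sqrt q\,\kappa(\kappa-\omega)}+\frac\omega\kappa\le1. \tag{A.11}$$

A *cascade of length $h$* on a set $S$ of $d$ independent nodes is defined as follows. Put $V_0=d^{-1/2}\sum_{j\in S}X_j$, $q_1=r^2$, and $q_t=q$ for $t\ge2$. For $t=1,\dots,h$, create the nodes
$$Y_{t,b}=\sqrt{q_t}\,V_{t-1}+\sqrt{1-q_t}\,N_{t,b}\quad(b=1,\dots,B),$$
and set $V_t=B^{-1/2}\sum_bN_{t,b}$. The nodes $Y_{1,b}$ are children of $S$. Each later node comes from a separate application of Lemma A.5, so the $N_{t,b}$ are independent.

Write $\bar Y_t$ for the mean of $Y_{t,b}$ over $b$. Then
$$V_{t-1}=q_t^{-1/2}\bar Y_t-\omega_tV_t,\qquad\omega_t=\{(1-q_t)/(q_tB)\}^{1/2}\le\omega.$$
Solving for $V_t$ shows that it is a combination of $d+tB$ existing nodes, with coefficients of modulus between $e^{-O(t)}$ and $e^{O(t)}$. Thus Lemma A.5 does apply, and the cascade has $e^{O(h)}$ nodes. Iterating the same identity gives
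$$V_0=\sum_{t=1}^hc_t\bar Y_t+c'V_h,\qquad c_1=\frac1r,\quad|c_t|\le\frac{\omega^{t-1}}{\sqrt q},\quad|c'|\le\omega^h. \tag{A.12}$$

**Proof of Theorem 2.2(ii).** Build a cascade of length $h=\lfloor(k-d)/B\rfloor$ on $d$ sources, adding isolated nodes if necessary. The coefficient vector of $V_0-\sum_tc_t\bar Y_t$ has at most $k$ nonzero entries and Euclidean norm at least one. By (A.12), its $\Sigma$-norm is at most $\omega^h$. ∎

**Proof of Theorem 4.4(ii).** We build *batches*, which are sets of mutually independent nodes. Each batch has a height $h\ge0$, and its size is divisible by $d^h$. Let $H$ be the least integer with $64n\kappa^H<1$. The first batch is a set $F$ of $4nd^H$ sources, and it has height $H$.

Split each batch of height $h\ge1$ into groups of $d$ nodes, and attach a cascade of length $h$ to each group. For each pair $(t,b)$, the nodes $Y_{t,b}$ of the different groups are mutually independent. They form a new batch, of height $h-t$. When this recursion ends, test every group, and test each single node of every batch of height zero.

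There are $(B+1)^H$ batches, each of size at most $4nd^H$. Each cascade has $e^{O(H)}$ nodes. Since $H=O(\log n)$, we have $p\le n^a$ for a constant $a$.

Suppose that all the inequalities (A.10) hold. Let $y_h$ be the largest average weight of a batch of height $h$. Then $y_0\le64n$ and $y_H=\bar w(F)=1$. For each group, use the decomposition (A.12) divided by $\sqrt d$. Averaging (A.10) over the groups of a batch gives
$$y_h\le\frac{y_{h-1}}{r\sqrt d}+\frac1{\sqrt q}\sum_{t=2}^h\omega^{t-1}y_{h-t}+64n\omega^h\qquad(1\le h\le H).$$
By (A.11) and induction, $y_h\le64n\kappa^h$. Hence $y_H<1$, which is a contradiction. ∎

## References

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

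Evans, W. S. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *Proc. FOCS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.* 37.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

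Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Shojaie, A. and Michailidis, G. (2009). Penalized likelihood methods for estimation of sparse high dimensional directed acyclic graphs. arXiv:0911.5439.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electron. J. Statist.* 5.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.
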